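# One Direction Suffices: A Short Convergence Proof for ReLIZO

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLIZO is a zeroth-order method that estimates gradients by linear interpolation on fresh and reused samples. Its sublinear rate on convex functions was obtained by bounding the estimation error through a singular value decomposition, deducing the norm condition, and solving a quadratic recurrence. This paper proves the rate without any of these steps. The spectral radius cancels from the hypothesis of the theorem, which leaves one sampled direction with a large derivative. Taylor's formula along that direction gives a fixed decrease at every iteration, and convexity is never used. A second short argument recovers the explicit constant of the original proof under a weaker hypothesis. We also show that a restriction on the sampling radius, implicit in the original analysis, cannot be omitted.

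## 1 Introduction

Zeroth-order (ZO) methods minimize a function from its values alone. Wang, Qin, Yang and Yan [1] proposed ReLIZO, which fits a linear model to $n$ points near the current iterate in $\mathbb{R}^d$ and runs an Armijo line search [2] along the negative gradient of that model. The displacements need not be orthogonal, so old queries can be used again. Their main theorem [1, Proposition 3.3] states that, for convex $f$ and under a condition on the samples with a parameter $\theta\in[0,1)$,

$$f(x_k)-f(x^*)\le \frac{C}{k(1-\theta)^2}.$$

Its proof has three stages: 1) bound the interpolation residual, 2) convert this into a bound on the distance between the estimate and the gradient, and 3) use convexity and bounded level sets to obtain and solve a recurrence for the optimality gap.

The Armijo inequality, however, involves only the *length* of the estimate. A lower bound on a length can be read from any one component, so the distance to the gradient is not needed. Our contributions are as follows.

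**1) We prove the theorem from a single sampled direction.** The proof of Theorem 3.1 consists of three chains of inequalities. It needs no convexity, bounded level sets or quadratic recurrence.

**2) We recover the original constant under a weaker hypothesis.** The statement in [1] leaves $C$ unspecified, but its proof yields a particular value. Theorem 3.2 gives exactly that value and allows the sampling radius to shrink. The two proofs are independent.

**3) We identify the range in which the statement is valid.** The original proof tacitly requires the radius $b$ to be at most $1$. Theorem 3.1 gives a $1/k$ bound whenever $\theta b<1$, and there is a counterexample whenever $\theta b>1$.

## 2 Related Work

**Line search with inexact gradients.** The norm condition $\|g-\nabla f\|\le\theta\|\nabla f\|$ goes back to Carter [3]. Berahas et al. [4, Theorems 2.5 and 3.1] derived a convex rate from it and bounded the interpolation error for $n=d$. The analysis in [1] follows this route for $n<d$. The recurrence used in both works is the classical one for gradient descent [5, Section 2.1.5].

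**Gradient estimation via underdetermined interpolation.** The ReLIZO estimate is also known as a generalized simplex gradient. Custódio and Vicente [6] computed such gradients from past queries, and Regis [7] studied their errors. Hare et al. [8, Proposition 2.10] state a bound on their distance to the projection of the true gradient onto the sampled subspace.

**Remarks.** Selecting one direction with a large derivative is familiar from the analysis of direct search [9]. What we add is the cancellation that extracts such a direction from the hypothesis of [1]. Our second proof uses a bound of the type in [8] and the recurrence in [4, 5], and proves both in place. We know of no other proof of [1, Proposition 3.3] than the original.

## 3 The Proposed Analysis

We work under the standing assumptions of [1], with Euclidean norms throughout.

**Assumption 3.1.** The function $f:\mathbb{R}^d\to\mathbb{R}$ has a minimizer $x^*$, and $f(x_0)>f(x^*)$.

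**Assumption 3.2.** The gradient of $f$ exists and is Lipschitz with constant $L>0$.

### 3.1 Restating the Iteration and the Hypothesis

Write $z_k=f(x_k)-f(x^*)$ and $h_k=\nabla f(x_k)$. Let $\Delta_k\in\mathbb{R}^{n\times d}$ have as its rows $n$ linearly independent displacements, fresh or reused. Let $y_k\in\mathbb{R}^n$ list the corresponding differences $f(x_k+u)-f(x_k)$. With $A_k=\Delta_k\Delta_k^\top$, the ReLIZO estimate is $g_k=\Delta_k^\top A_k^{-1}y_k$. Hence $\Delta_kg_k=y_k$, that is,

$$u^\top g_k=f(x_k+u)-f(x_k)\quad\text{for every row }u\text{ of }\Delta_k. \tag{1}$$

The update is $x_{k+1}=x_k-\sigma_kg_k$. As in [1, Appendix A.3], the steps are assumed to satisfy

$$z_{k+1}\le z_k-c_1\sigma_k\|g_k\|^2,\qquad \sigma_k\ge\underline\sigma, \tag{2}$$

with constants $c_1\in(0,1)$ and $\underline\sigma>0$.

Let $\rho_k$ be the spectral radius of $A_k^{-1}$, and let $P_k=\Delta_k^\top A_k^{-1}\Delta_k$ be the orthogonal projection onto the row space. Define $r_k\in[0,1]$ by $\|P_kh_k\|^2=(1-r_k)\|h_k\|^2$. For rows of length at most $b$, the hypothesis of [1, Proposition 3.3] reads

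$$\frac{\rho_k\,nL^2b^2}{4}\le(\theta^2-r_k)\|h_k\|^2. \tag{3}$$

Its left side is positive, so it requires $\theta>0$ and $h_k\ne0$.

In [1], $r$ is written as a sum over the right singular directions $n,\dots,d$. Our $r_k$ is the same sum over $n+1,\dots,d$. It is no larger, so the printed hypothesis implies Eq. 3.

### 3.2 Convergence Analysis

Our first result gives the rate of [1] without assuming convexity.

**Theorem 3.1.** *Let $k\ge1$, $\theta\in[0,1)$ and $\theta b<1$. Suppose that at iterations $0,\dots,k-1$ the rows have length at most $b$ and Eqs. 1–3 hold. Then*

$$z_k\le z_0-k\gamma\le\frac{z_0^2}{4k\gamma},\qquad \gamma=\frac{c_1\underline\sigma L^2(1-\theta b)^2}{4\theta^2}.$$

*In particular, for $b\le1$,*

$$f(x_k)-f(x^*)\le\frac{C}{k(1-\theta)^2},\qquad C=\frac{z_0^2}{c_1\underline\sigma L^2}.$$

The proof in [1] also assumes a bounded level set and expresses $C$ through its radius. The next result gives that form.

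**Theorem 3.2.** *Let $f$ be convex, with $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$. Let $k\ge1$ and $\theta\in[0,1)$. Suppose that at each iteration $j<k$ the rows have length at most $b_j$, Eqs. 1 and 2 hold, and*

$$\frac{\rho_j\,nL^2b_j^4}{4}\le(\theta^2-r_j)\|h_j\|^2. \tag{4}$$

*Then*

$$f(x_k)-f(x^*)\le\frac{D^2}{c_1(1-\theta)^2\sum_{j<k}\sigma_j}\le\frac{C}{k(1-\theta)^2},\qquad C=\frac{D^2}{c_1\underline\sigma}.$$

For $b_j=b\le1$, Eq. 3 implies Eq. 4, so this contains both Eq. 18 and Eq. 19 of [1]. When $\underline\sigma$ is of order $1/d$ and the other parameters are treated as constants, as in [1], each theorem gives $O(d/k)$.

The complete proofs are in Appendix A. Appendix B, which neither proof needs, shows that backtracking delivers Eq. 2 under Eq. 4 when $c_1<1/2$.

### 3.3 Relationship with Norm Condition Proofs

The proof in [1] can be tidied using known results. One takes the projection bound of [8], applies Pythagoras' theorem to obtain the norm condition, and finishes with the recurrence of [4]. Theorem 3.1 dispenses with all three steps. Theorem 3.2 is a smaller departure, since it keeps the first and the last. Table 1 compares the arguments.

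Table 1: Ingredients of each proof.

| Ingredient | Proof in [1] | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|
| Taylor remainder | all rows | one row | all rows |
| SVD and vanishing cross term | yes | no | no |
| Full error bound and norm condition | yes | no | no |
| Convexity and bounded level set | yes | no | yes |
| Quadratic recurrence | yes | no | yes |

Our lower bounds on $\|g_k\|$ hold for *every* solution of Eq. 1. When $n<d$, such solutions can be arbitrarily far from $h_k$, so the norm condition is not being used implicitly.

## 4 Examples

### 4.1 Necessity of a Radius Restriction

A vector of $n$ Taylor remainders, each at most $Lb^2/2$, has norm at most $Lb^2\sqrt n/2$. Lemma 3.1 of [1] records this as $Lb\sqrt n/2$, a step that needs $b\le1$. This is the regime intended there, as $b$ is taken of order $1/d$.

Without a restriction on $b$, the statement fails. Suppose $\theta b>1$, and choose $\beta$ with $\sqrt{b/\theta}\le\beta<b$. For $2\le n<d$, take

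$$f(x)=\tfrac12\|x\|^2,\qquad x_0=\tfrac\beta2(e_1+\dots+e_n),\qquad\text{rows }-\beta e_1,\dots,-\beta e_n.$$

Then $L=1$, $\rho_0=\beta^{-2}$ and $r_0=0$. The printed $r$ also vanishes if the first right singular vector is chosen along $x_0$. Eq. 3 reduces to $b\le\theta\beta^2$, which holds.

Each sample changes the sign of one coordinate of $x_0$, so $y_0=0$ and $g_0=0$. Eq. 2 holds for any step $\sigma_0\ge\underline\sigma$, and $x_1=x_0$. Reusing these $n$ samples keeps the gap at $n\beta^2/8$ forever.

### 4.2 Fixed and Shrinking Radii

Since $z_k\ge0$, Theorem 3.1 forces $k\le z_0/\gamma$. Thus, in the intended regime, the hypothesis of [1] can hold for only finitely many iterations. This strength of Eq. 3 explains why so short a proof exists.

Theorem 3.2 does not depend on this feature. Scaling all rows and $b_j$ by $t>0$ leaves $r_j$ unchanged and multiplies $\rho_jb_j^4$ by $t^2$. At any nonstationary point, independent directions with $r_j<\theta^2$ therefore satisfy Eq. 4 once they are short enough.

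## 5 Conclusion, Limitations and Future Work

The convergence theorem for ReLIZO follows from a lower bound on the length of its gradient estimate. One sampled direction gives the stated rate, and the projection onto the sampled subspace gives the original constant.

**Limitations and future work.** As in [1], the results are conditional on the samples. Both hypotheses require the sampled subspace to capture more than a fraction $1-\theta^2$ of $\|h_k\|^2$. A uniformly random subspace captures $n/d$ on average, so $\theta$ may itself depend on the dimension. A rate derived directly from the random sampling and reuse rule is not addressed here.

## A Convergence Analysis

We drop the index when discussing a single iteration. Two standard facts are used. By Eq. 1 and Assumption 3.2, every row $u$ satisfies

$$|u^\top(g-h)|=\Big|\int_0^1u^\top\big(\nabla f(x+tu)-\nabla f(x)\big)\,dt\Big|\le\frac L2\|u\|^2. \tag{5}$$

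By the definitions of $P$ and $\rho$, every $v\in\mathbb{R}^d$ satisfies

$$\|Pv\|^2=(\Delta v)^\top A^{-1}(\Delta v)\le\rho\|\Delta v\|^2. \tag{6}$$

### A.1 Proof of Theorem 3.1

*Proof.* Since $\theta^2-r\le\theta^2(1-r)$, Eqs. 3 and 6 give

$$\frac{\rho\,nL^2b^2}{4}\le\theta^2\|Ph\|^2\le\rho\,\theta^2\|\Delta h\|^2.$$

Cancel $\rho$. The vector $\Delta h$ has $n$ entries, so some row $u$ has $|u^\top h|\ge Lb/(2\theta)$. Eq. 5 for this row yields

$$b\|g\|\ge|u^\top g|\ge\frac{Lb}{2\theta}-\frac{Lb^2}{2}=b\cdot\frac{L(1-\theta b)}{2\theta}>0.$$

By Eq. 2, each iteration therefore lowers the gap by at least $\gamma$. Hence

$$z_k\le z_0-k\gamma\le\frac{z_0^2}{4k\gamma},$$

where the last inequality is $(z_0-2k\gamma)^2\ge0$. Finally, $b\le1$ gives $4\gamma\ge c_1\underline\sigma L^2(1-\theta)^2$. □

### A.2 Proof of Theorem 3.2

*Proof.* Put $q=\|Ph\|$ and $\varepsilon=\|P(g-h)\|$. Eqs. 6, 5 and 4, in that order, give

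$$\varepsilon^2\le\rho\|\Delta(g-h)\|^2\le\frac{\rho\,nL^2b^4}{4}\le(\theta^2-r)\|h\|^2. \tag{7}$$

Thus $q+\varepsilon\le(1+\theta)\|h\|$, while $q-\varepsilon\le\|Pg\|\le\|g\|$ by the triangle inequality. Since $q^2=(1-r)\|h\|^2$,

$$(1-\theta^2)\|h\|^2\le q^2-\varepsilon^2\le(1+\theta)\|h\|\,\|g\|,$$

and so $\|g\|\ge(1-\theta)\|h\|$.

By Eq. 2 the iterates stay in the initial level set, and convexity gives $z_j\le h_j^\top(x_j-x^*)\le D\|h_j\|$. With $a_j=c_1\sigma_j(1-\theta)^2/D^2$, Eq. 2 now implies

$$0\le z_{j+1}\le z_j(1-a_jz_j).$$

Here $z_j>0$ because $h_j\ne0$, so $1-a_jz_j\ge0$. Let $S_j=\sum_{i<j}a_i$. We have $S_0z_0=0$, and if $S_jz_j\le1$ then

$$S_{j+1}z_{j+1}\le(S_jz_j+a_jz_j)(1-a_jz_j)\le(1+a_jz_j)(1-a_jz_j)\le1.$$

By induction $z_k\le1/S_k$, which is the first bound. The second follows from $\sigma_j\ge\underline\sigma$. □

## B Discussion on the Line Search

Eq. 2 is assumed in [1]. For the ReLIZO estimate, it follows from Eq. 4 when $c_1<1/2$.

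Indeed, $Pg=g$, so Eq. 7 gives $\|g-Ph\|\le\|Ph\|$. Squaring yields $\|g\|^2\le2g^\top Ph=2g^\top h$. The Taylor estimate used in Eq. 5 then gives

$$f(x-\sigma g)\le f(x)-\sigma g^\top h+\frac{L\sigma^2}{2}\|g\|^2\le f(x)-\frac{\sigma(1-L\sigma)}{2}\|g\|^2.$$

Every positive $\sigma\le(1-2c_1)/L$ therefore passes the Armijo test. Backtracking from $\eta>0$ by a factor $\tau\in(0,1)$ terminates, and Eq. 2 holds with $\underline\sigma=\min\{\eta,\ \tau(1-2c_1)/L\}$.
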